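# On the Exact Tradeoffs between Data Consumption and Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

Martin, Sharma and Stephan showed that a learner which accepts more mind changes can sometimes memorize fewer data, and computed this tradeoff for one family of classes. We determine all tradeoffs that can occur, through all recursive ordinals, for learners that decide what to store from their current memory and the current datum. There are only two constraints. The first is that every change of hypothesis needs a change of memory. The second concerns a boundary case, and says that for a class learnable without mind changes, a hypothesis issued from an empty memory saves only finitely many data. Outside the boundary case, every tradeoff is realized by a decidable class of finite languages, with lower bounds that also hold for noncomputable learners which read the whole history when selecting data. In particular, one mind change can reduce data consumption from an arbitrarily large recursive ordinal to 2, and the value 2 is optimal.

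## 1 Introduction

Being sure of a conclusion can take more records than reaching it. Some observations are not needed to work out the right answer, and serve only to confirm that it will not have to be withdrawn. Whoever is prepared to withdraw an answer can throw them away. It is natural to ask how much can be saved in this way, and whether the savings obey any law.

Consider an example in Gold's model of identification in the limit [6]. The languages are the sets $\{k_a,x_a\}$ and $\{k_b,x_a,y_{b,i}\}$, for distinct $a,b\in\mathbb N$ and $i\in\{0,1\}$. A learner can discard every $k_b$, conjecture $\{k_a,x_a\}$ when it sees $x_a$, and correct itself if some $y_{b,i}$ appears. It stores at most two data and makes at most one mind change. A learner that never changes its mind cannot discard every $k_b$, and on some texts it stores three data.

Martin, Sharma and Stephan [13] introduced an ordinal measure of the amount of stored data, the data consumption (DC) complexity. They compared it with the ordinal mind change (MC) complexity of Freivalds and Smith [5]. Their main result [13, Proposition 10] gives, for each $k\ge1$, a class whose optimal DC complexity is $\omega\times(k-j)$ when $j<k$ mind changes are allowed, and $2k$ when $k$ are allowed. They also give classes that are learnable without mind changes, but for which any ordinal bound on the data forces a prescribed MC complexity [13, Proposition 12]. To our knowledge, these are the strongest earlier results on this tradeoff. Other limitations of memory are studied in [4,7,8,9,11], ordinal bounds on an example memory in [3], and tradeoffs between mind changes and monotonicity in [10].

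We call the set of optimal pairs (MC complexity, DC complexity) of a class its *profile*. MC complexity 1 means that no mind change is made. A nonempty profile is a finite list $(\mu_1,\delta_1),\dots,(\mu_r,\delta_r)$ of pairs of recursive ordinals with $1\le\mu_1<\dots<\mu_r$ and $\delta_1>\dots>\delta_r$, where $\delta_1$ may also be $\infty$. We prove that such a list is a profile if and only if

- $\mu_r\le\delta_r$, or
- $\mu_r=\delta_r+1$, and at least one of $r=1$, $\mu_1\ge2$ and $\delta_{r-1}<\delta_r+\omega$ holds.

So, apart from the last step, the savings can have any size and can occur at any finite or transfinite mind change bounds.

Section 2 presents the model, including two readings of how data are selected. Section 3 develops tools for forcing each complexity separately. Section 4 realizes every list with $\mu_r\le\delta_r$, under both readings. Section 5 settles the case $\mu_r=\delta_r+1$ when selection depends only on the memory and the current datum, which gives the classification (Theorem 19). It also shows that the constant $2k$ above can be lowered to $k+1$ and no further. Section 6 concludes.

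## 2 Model description

Data are natural numbers, which implicitly code finite objects, and $\sharp$ is a pause symbol. The letters $\sigma,\tau,\rho$ range over finite sequences of data and pauses. We write $\star$ for concatenation, $\sigma\subseteq\tau$ if $\sigma$ is an initial segment of $\tau$, and $\mathrm{cnt}(\sigma)$ for the set of data in $\sigma$. A *language* is an r.e. set of data, and a *class* is a nonempty set of languages. A *text* for $L$ is an infinite sequence of data and pauses whose set of data is $L$.

A *learner* is a partial recursive map from finite sequences to r.e. indices. A partial map *identifies* a class $\mathcal L$ if, on every text for every $L\in\mathcal L$, it outputs one fixed index of $L$ on all but finitely many initial segments. When we say that a learner outputs a set, we mean an index computed from the description given for that set. The symbol $\infty$ is greater than all ordinals.

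**Definition 1** A *memory function* is a partial map $h$ from finite sequences to finite sets of data, with domain closed under initial segments, such that $h(())=\emptyset$ and, whenever the left sides are defined,
$$h(\sigma\star\sharp)=h(\sigma),\qquad h(\sigma\star x)\in\{h(\sigma),\,h(\sigma)\cup\{x\}\}.$$
It *skips* $x$ after $\sigma$ if $h(\sigma\star x)=h(\sigma)$, and *stores* $x$ after $\sigma$ if the two values differ. It is *incremental* if there is a partial recursive $u$ such that $h(\sigma\star\sharp)=h(\sigma)$ and $h(\sigma\star x)\simeq u(h(\sigma),x)$ for all $\sigma$ in its domain and all data $x$.

**Definition 2** A *liberal learner* is a map $M=g\circ h$, given by a memory function $h$ and a partial map $g$, neither of which need be computable. It is an *incremental learner* if $h$ is incremental and $g$ is partial recursive. It is *reticent* if $g(\emptyset)$ is undefined.

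Incremental learners are those described in the introduction of [13]. The formal Definition 1 of [13] allows every partial recursive memory function, so that selection may depend on the whole history. That reading lies between incremental and liberal learners.

The distinction matters, because the proof of [13, Proposition 10] needs the incremental reading. Each language there consists of $k$ blocks. A block is either a known interval, or that interval with one element replaced by a substitute that names it. With access to the history, one can store the substitute, or else the element that completes the interval. This takes $k$ data and no mind change. Theorem 14 below covers both readings.

**Definition 3** If $h$ changes value only finitely often along every infinite sequence, define on its domain
$$d(\sigma)=\sup\{d(\tau)+1:\ \sigma\subseteq\tau,\ h(\tau)\text{ is defined and differs from }h(\sigma)\}.$$
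The *DC complexity* of $h$, and of $g\circ h$, is then $d(())$. Otherwise it is $\infty$.

If a partial map $M$ changes value only finitely often along every infinite sequence, define on its domain
$$m(\sigma)=\sup\{m(\tau)+1:\ \sigma\subseteq\tau,\ M(\tau)\text{ is defined and differs from }M(\sigma)\}.$$
The *MC complexity* of $M$ is then $\sup_\sigma(m(\sigma)+1)$. Otherwise it is $\infty$.

A *$(\mu,\delta)$-learner* is an incremental learner with MC complexity at most $\mu$ and DC complexity at most $\delta$.

This is the normalization used in the results of [13]. For finite $n$, DC complexity $n$ allows $n$ stored data, and MC complexity $n+1$ allows $n$ mind changes.

A *counter* for $h$ or $M$ is an ordinal-valued map on its domain that never increases along a sequence, and decreases whenever the value of $h$ or $M$ changes. The maps $d$ and $m$ are the least counters, so any counter gives an upper bound. For an incremental learner, $d(\sigma)$ and $m(\sigma)$ depend only on the memory $S=h(\sigma)$, and we also write $d(S)$ and $m(S)$.

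Since $d$ is a counter for $g\circ h$, and $d(\sigma)<d(())$ when $h(\sigma)\neq\emptyset$, we have the following (compare [13, Property 5]).

**Property 4** *A liberal learner whose DC complexity is an ordinal $\delta$ has MC complexity at most $\delta+1$, and at most $\delta$ if it is reticent.*

**Definition 5** For ordinals $\mu,\delta$, the pair $(\mu,\delta)$ is *attainable* for $\mathcal L$ if some $(\mu,\delta)$-learner identifies $\mathcal L$. The pair $(\mu,\infty)$ is attainable if some learner with MC complexity at most $\mu$ identifies $\mathcal L$. The *profile* of $\mathcal L$ is the set of attainable pairs that are minimal in the componentwise order.

A *staircase* is a list $(\mu_1,\delta_1),\dots,(\mu_r,\delta_r)$, with $r\ge1$, such that
$$1\le\mu_1<\dots<\mu_r,\qquad \delta_1>\dots>\delta_r,$$
and all entries are recursive ordinals, except that $\delta_1$ may be $\infty$.

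Every attainable pair lies above a minimal one, so the profile determines the entire tradeoff.

**Property 6** *Every nonempty profile is a staircase in which $\mu_r\le\delta_r$ or $\mu_r=\delta_r+1$.*

**PROOF.** When the minimal pairs are ordered by their first entries, their second entries strictly decrease. Hence there are finitely many. By minimality, each entry other than $\infty$ is a complexity of some partial recursive learner. It is therefore a recursive ordinal, as the rank of an r.e. well-founded relation is recursive. If $\delta_r$ is an ordinal, Property 4 and minimality give $\mu_r\le\delta_r+1$. ∎

The *disjoint union* of finitely many classes is obtained by recoding them into pairwise disjoint recursive sets of data, called their *regions*, and taking the union.

**Property 7** *If each of finitely many classes has a reticent $(\mu,\delta)$-learner, then so has their disjoint union.*

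**PROOF.** While the memory is empty, pass each datum to the learner for its region. Once one of these learners stores a datum, follow that learner and skip all data from other regions. ∎

## 3 DC complexity and MC complexity in isolation

In each construction we fix a recursive well-ordering long enough for all ordinals involved, and identify ordinals with their codes. Our data combine two devices of [13]: decreasing sequences of ordinals (Proposition 12 there) and free labels on a well-founded tree (Proposition 32 there). Write $\beta\prec\alpha$ if either $\beta<\alpha$ are ordinals or $\beta=\alpha=\infty$.

**Definition 8** An *$\alpha$-chain* is a sequence $c=((\beta_1,v_1),\dots,(\beta_n,v_n))$, with $n\ge0$, such that $\alpha\succ\beta_1\succ\dots\succ\beta_n$ and the *labels* $v_i$ are natural numbers. Put $o(c)=\beta_n$ if $n>0$, and $o(c)=\alpha$ if $n=0$.

The *links* of $c$ are the data $\langle\beta_1,\dots,\beta_i;v_i\rangle$ for $1\le i\le n$. We write $\lambda(c)$ for their sequence, in this order, and $\Lambda(c)$ for their set. A set is *coherent* if it is included in $\Lambda(c)$ for some $\alpha$-chain $c$.

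A label *matches* $a\in\mathbb N$ if it is $2a$ or $2a+1$. A chain is *$a$-closed* if its last label matches $a$ and no other label does. It is *$a$-open* if no label matches $a$ and $o(c)\ne0$.

Coherence is decidable, and $\Lambda(c)$ determines $c$. Every $a$-open chain has an $a$-closed extension.

Let $\alpha$ be an ordinal and $X$ a nonempty coherent set with longest link $\langle\beta_1,\dots,\beta_n;v\rangle$. The *weight* of $X$ is
$$w(X)=\beta_n+(n-|X|).$$
Weights give a counter regardless of the order in which links arrive:

**Property 9** *We have $w(X)<\alpha$. If $X'$ is coherent and $X\subsetneq X'$, then $w(X')<w(X)$.*

**PROOF.** In a decreasing sequence of ordinals, $\beta_j+(j-i)\le\beta_i$ for $i\le j$. So $w(X)\le\beta_1<\alpha$. If the longest link of $X'$ has $n'\ge n$ ordinals, then
$$w(X')<\beta_{n'}+(n'-n)+(n-|X|)\le w(X).\qquad∎$$

The next lemma is the usual way of forcing mind changes, by repeatedly waiting for convergence (see [1,2,5,12]).

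**Lemma 10** *Let $\alpha$ be an ordinal, $M$ a partial map whose MC complexity is an ordinal, and $\sigma$ a sequence. Suppose that sets $K_c$ and $L_c$ are given for all nonempty $\alpha$-chains $c$, such that:*

- *$K_c\subseteq K_{c'}$ and $L_c\ne L_{c'}$ whenever $c'$ properly extends $c$;*
- *for every text $t$ for $K_c$, $M$ converges on $\sigma\star t$ to an index of $L_c$.*

*Then for every $\beta<\alpha$ there is $\tau\supseteq\sigma$ such that $M(\tau)$ is an index of some $L_c$ and $m(\tau)\ge\beta$.*

**PROOF.** Say that $\rho$ *fits* $c$ if $\mathrm{cnt}(\rho)\subseteq K_c$ and $M(\sigma\star\rho)$ is an index of $L_c$. Every $\rho$ with $\mathrm{cnt}(\rho)\subseteq K_c$ has an extension that fits $c$. So if $\rho$ fits $c$ and $\beta<o(c)$, then some extension of $\rho$ fits $c\star(\beta,0)$, and the hypothesis there is different. By induction on $o(c)$, we get $m(\sigma\star\rho)\ge o(c)$ whenever $\rho$ fits $c$. Apply this to $c=((\beta,0))$. ∎

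The second lemma forces storage, even when selection depends on the history.

**Lemma 11** *Let $1\le\alpha\le\infty$ and $a\in\mathbb N$. Let a memory function $h$ and a sequence $\sigma$ be such that the sets $h(\sigma\star\lambda(c))$, for $a$-closed $\alpha$-chains $c$, are defined and pairwise distinct.*

1. *Let $c$ be $a$-open and $0\ne\beta\prec o(c)$. There are at most two labels $v$ not matching $a$ such that $h$ skips the last link of $c\star(\beta,v)$ after $\sigma\star\lambda(c)$.*
2. *If the DC complexity of $h$ is an ordinal, then $\alpha$ is an ordinal and $d(\sigma)\ge\alpha$.*

**PROOF.** (1) Put $S=h(\sigma\star\lambda(c))$ and fix $\beta'\prec\beta$. For $v$ not matching $a$, the chain $c_v=c\star(\beta,v)\star(\beta',2a)$ is $a$-closed. Its last link $y$ does not depend on $v$. If the link with label $v$ is skipped, then $h(\sigma\star\lambda(c_v))$ is $S$ or $S\cup\{y\}$. This can happen for at most two values of $v$.

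(2) If $\alpha=\infty$, repeated use of (1) gives an infinite sequence along which $h$ stores infinitely often. So $\alpha$ is an ordinal. We show by induction on $o(c)$ that $d(\sigma\star\lambda(c))\ge o(c)$ for all $a$-open $c$. For $0<\beta<o(c)$, part (1) and the induction hypothesis give $d(\sigma\star\lambda(c))>\beta$. Moreover, the $a$-closed chains $c\star(0,2a)$ and $c\star(0,2a+1)$ lead to different memories, so $d(\sigma\star\lambda(c))>0$. This completes the induction. Taking $c$ empty gives $d(\sigma)\ge\alpha$. ∎

The assumption of Lemma 11 holds whenever the sets $\mathrm{cnt}(\sigma)\cup\Lambda(c)$, for $a$-closed $c$, are distinct languages that $g\circ h$ identifies. Indeed, $\sigma\star\lambda(c)$ followed by pauses is a text for such a language, so $g(h(\sigma\star\lambda(c)))$ is an index of it.

We obtain the following variants of the hierarchy results in [5] and [13, Propositions 9 and 32].

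**Proposition 12** *Let $\mu\ge1$ be a recursive ordinal, and let $\delta\ge1$ be a recursive ordinal or $\infty$. There are classes $\mathcal M(\mu)$ and $\mathcal S(\delta)$ such that:*

- *a reticent $(\mu,\mu)$-learner identifies $\mathcal M(\mu)$, and every partial map that identifies it has MC complexity at least $\mu$;*
- *a reticent $(1,\delta)$-learner identifies $\mathcal S(\delta)$, and every liberal learner that identifies it has DC complexity at least $\delta$.*

**PROOF.** Let $\mathcal M(\mu)$ consist of the sets $\Lambda(c)$ for nonempty $\mu$-chains $c$. Let $\mathcal S(\delta)$ consist of the sets $\Lambda(c)$ for $0$-closed $\delta$-chains $c$.

In both cases, the learner stores a new link whenever its memory remains coherent, and outputs its memory whenever that set belongs to the class. Properties 9 and 4 give the upper bounds, except for the MC bound of 1 in the second case. That bound holds because no $0$-closed chain properly extends another. The lower bounds follow from Lemma 10 with $K_c=L_c=\Lambda(c)$, and from Lemma 11, both with $\sigma$ empty. ∎

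## 4 DC complexity versus MC complexity

The central construction gives a single drop in data consumption, whose size and position are prescribed independently:

**Proposition 13** *Let $2\le\mu<\delta$, where $\mu$ is a recursive ordinal and $\delta$ is a recursive ordinal or $\infty$. There is a class $\mathcal T(\mu,\delta)$ of finite sets such that:*

- *a reticent $(\mu,\mu)$-learner identifies it;*
- *a reticent $(1,\delta)$-learner identifies it;*
- *every liberal learner that identifies it has DC complexity at least $\mu$;*
- *every liberal learner that identifies it with DC complexity less than $\delta$ has MC complexity at least $\mu$.*

**PROOF.** Let $\varepsilon\ge1$ satisfy $\mu+\varepsilon=\delta$, with $\varepsilon=\infty$ if $\delta=\infty$. Call the links of $\varepsilon$-chains *hints*. A *frame* is a pair $z=(p,\xi)$, where $p$ is an $\varepsilon$-chain and $\xi\prec o(p)$. Put $z[a]=p\star(\xi,a)$, and call the last link of $z[a]$ its *key*.

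For every frame $z$, take a fresh copy, tagged with $z$, of the links of $\mu$-chains. Call these data *$z$-links*, and write $\lambda_z,\Lambda_z$ for the tagged versions of $\lambda,\Lambda$. The class consists of the sets
$$L(z,c)=\Lambda(z[a])\cup\Lambda_z(c),$$
where $z$ is a frame, $a\in\mathbb N$, and $c$ is an $a$-closed $\mu$-chain. Note that $c$ determines $a$, and that distinct pairs $(z,c)$ give distinct languages. So the $z$-links alone determine the language, while the key tells which of them ends the chain.

*The $(\mu,\mu)$-learner.* It skips all hints. It stores a new $z$-link whenever its memory remains a coherent set of $z$-links. It outputs $L(z,c)$ when its memory is $\Lambda_z(c)$ and $c$ is $a$-closed for some $a$. This learner identifies the class, and Properties 9 and 4 give the bounds.

*The $(1,\delta)$-learner.* Call a finite set *legal* if it is included in $\Lambda(z[a])\cup\Lambda_z(c)$ for some frame $z$, some $a$, and some $\mu$-chain $c$, closed or not. Legality is decidable. The learner stores a new datum whenever its memory remains legal, with one exception: once it holds a $z$-link, where $z=(p,\xi)$, it skips all hints in $\Lambda(p)$. It outputs $L(z,c)$ when its set of $z$-links is $\Lambda_z(c)$, it holds the key of $z[a]$, and $c$ is $a$-closed.

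On a text for $L(z,c)$ it stores the key and all $z$-links, so it is correct. On any sequence, its first output fixes $z$ and $a$. No proper extension of an $a$-closed chain is $a$-closed, so it makes no mind change.

Suppose that $\delta$ is an ordinal. Write the memory as $H\cup X$, where $H$ consists of hints and $X$ of $z$-links. Assign to it the value
$$
\begin{cases}
\mu+\varepsilon & \text{if } H=X=\emptyset,\\
\mu+w(H) & \text{if } H\ne\emptyset \text{ and } X=\emptyset,\\
w(X)+1 & \text{if } X\ne\emptyset \text{ and } H \text{ contains the key of no } z[a],\\
w(X) & \text{if } X\neq\emptyset \text{ and } H \text{ contains the key of some } z[a].
\end{cases}
$$
By Property 9, this value decreases at every storage step other than the one that stores the first $z$-link. At that step, if $H$ contains a key of some $z[a]$, the value goes from at least $\mu$ to less than $\mu$. If not, then $H\subseteq\Lambda(p)$. Either $H$ is empty, or its longest link ends in an ordinal greater than $\xi$, so that $w(H)\ge1$. In both cases the value goes from more than $\mu$ to at most $\mu$. So we have a counter, and the DC complexity is at most $\delta$.

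*Lower bounds.* Let a liberal learner $M=g\circ h$ identify the class with DC complexity less than $\delta$. It suffices to show that both its complexities are at least $\mu$. Both are ordinals, by Property 4. Lemma 11, applied to the $z$-links, gives
$$d(\lambda(z[a]))\ge\mu\quad\text{for all frames } z \text{ and all } a. \tag{1}$$
In particular, the DC complexity is at least $\mu$.

Suppose that for every frame $z=(p,\xi)$ there were an $a$ such that $h$ stores the key of $z[a]$ after $\lambda(p)$. If $\varepsilon=\infty$, then $h$ would store infinitely often along some sequence. If $\varepsilon$ is an ordinal, induction on $o(p)$ would give $d(\lambda(p))\ge\mu+o(p)$ for all $\varepsilon$-chains $p$, the case $o(p)=0$ being covered by (1). For empty $p$ this says $d(())\ge\delta$. Both conclusions contradict the choice of $M$.

Hence there are a frame $z$ and a set $S$ of hints such that the sequences $\sigma_a=\lambda(z[a])$ satisfy
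$$h(\sigma_a)=S\quad\text{for all }a\in\mathbb N.$$
Later decisions of $h$ may still depend on $a$, so we look for chains on which many values of $a$ lead to the same decisions. Say that $a$ *keeps* a $\mu$-chain $c$ if $c$ is $a$-open and
$$h(\sigma_a\star\lambda_z(c))=S\cup\Lambda_z(c).$$
Call $c$ *good* if it is kept by $0$ and by infinitely many other numbers. The empty chain is good. Call $c$ *misleading* if it is good, it is $b$-closed for some $b$, and $g(S\cup\Lambda_z(c))$ is an index of $L(z,c)$.

*Claim. If $c$ is good and $0<\beta<o(c)$, then $c\star(\beta,v)$ is misleading for some $v$.*

Let $E$ be the infinite set of numbers that keep $c$. For $b\in E$, the chain $c_b=c\star(\beta,2b)$ is $b$-closed. So $g$ maps $h(\sigma_b\star\lambda_z(c_b))$ to an index of $L(z,c_b)$. This memory is either $S\cup\Lambda_z(c)$ or $S\cup\Lambda_z(c_b)$. The first case occurs for at most one $b$, because the languages $L(z,c_b)$ are distinct. For every other $b\in E$, the value $g(S\cup\Lambda_z(c_b))$ is an index of $L(z,c_b)$.

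By Lemma 11(1), each $a\in E$ keeps $c_b$ for all $b\in E$ with at most three exceptions, one of them being $b=a$. In particular, $0$ keeps all but at most three of the chains $c_b$. Also, at most three of the chains $c_b$ are kept by only finitely many members of $E$. For if there were four, some $a\in E$ would keep none of the four. Thus $c_b$ is misleading for all but at most seven $b\in E$, which proves the claim.

For a misleading chain $c$, the output $M(\sigma_0\star\lambda_z(c))$ is an index of $L(z,c)$. We show by induction on $o(c)$ that
$$m(\sigma_0\star\lambda_z(c))\ge o(c). \tag{2}$$
For $0<\beta<o(c)$, the claim gives a misleading extension $c\star(\beta,v)$, at which the hypothesis is different. So the left side of (2) exceeds $\beta$. It also exceeds $0$: the chain $c'=c\star(0,0)$ is $0$-closed, so $M(\sigma_0\star\lambda_z(c'))$ is an index of $L(z,c')\ne L(z,c)$. This proves (2).

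Applying the claim to the empty chain and using (2), we see that the MC complexity exceeds every $\beta$ with $0<\beta<\mu$. Since $\mu\ge2$, it is at least $\mu$. ∎

Single drops can be superposed. Call a class of finite sets *decidable* if the set of canonical indices of its members is recursive.

**Theorem 14** *Every staircase $(\mu_1,\delta_1),\dots,(\mu_r,\delta_r)$ with $\mu_r\le\delta_r$ is the profile of a decidable class $\mathcal L$ of nonempty finite sets. Moreover:*

- *for every $j$, a reticent $(\mu_j,\delta_j)$-learner identifies $\mathcal L$;*
- *for every liberal learner that identifies $\mathcal L$, there is a $j$ such that its MC complexity is at least $\mu_j$ and its DC complexity is at least $\delta_j$.*

**PROOF.** For $1\le i<r$ we have $2\le\mu_{i+1}\le\mu_r\le\delta_r<\delta_i$. So we can let $\mathcal L$ be the disjoint union of
$$\mathcal M(\mu_1),\qquad \mathcal S(\delta_r),\qquad \mathcal T(\mu_{i+1},\delta_i)\quad(1\le i<r).$$
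All these classes are decidable and consist of nonempty finite sets.

Fix $j$. The learners of Proposition 12 are reticent $(\mu_j,\delta_j)$-learners. For $\mathcal T(\mu_{i+1},\delta_i)$, use the $(1,\delta_i)$-learner if $i\ge j$, and the $(\mu_{i+1},\mu_{i+1})$-learner if $i<j$. These are also reticent $(\mu_j,\delta_j)$-learners. Property 7 gives the first item.

Every partial map that identifies $\mathcal L$ has MC complexity at least $\mu_1$. In particular, every attainable pair $(\mu,\infty)$ lies above $(\mu_1,\delta_1)$. Given a liberal learner for $\mathcal L$, let $j$ be greatest such that its MC complexity is at least $\mu_j$. If $j=r$, its DC complexity is at least $\delta_r$, because it identifies $\mathcal S(\delta_r)$. If $j<r$, its DC complexity is at least $\delta_j$, because it identifies $\mathcal T(\mu_{j+1},\delta_j)$ with MC complexity less than $\mu_{j+1}$. This gives the second item. As the pairs of the staircase are pairwise incomparable, they form the profile. ∎

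By Property 4, if all learners are required to be reticent, then the nonempty profiles are exactly the staircases with $\mu_r\le\delta_r$. This holds both for incremental memory functions and for the history-dependent ones of [13, Definition 1].

## 5 Hypotheses issued from an empty memory

It remains to consider $\mu_r=\delta_r+1$. In this case the most economical learner identifies one language without storing anything. For classes learnable without mind changes, the resulting saving is finite. The proof uses the standard fact that in such a class, each language has a finite subset included in no other language of the class [14].

**Proposition 15** *If a profile satisfies $r\ge2$, $\mu_1=1$ and $\mu_r=\delta_r+1$, then $\delta_{r-1}<\delta_r+\omega$.*

**PROOF.** Let $\mathcal L$ have this profile and put $\delta=\delta_r$. As $\mu_r\ge2$, we have $\delta\ge1$. Let $B=g\circ h$ be a $(\delta+1,\delta)$-learner for $\mathcal L$. Making $g(\emptyset)$ undefined gives a $(\delta,\delta)$-learner, which cannot identify $\mathcal L$. So the memory of $B$ remains empty on some text for some $L_0\in\mathcal L$. It follows that $B$, with empty memory, skips every member of $L_0$, and that $g(\emptyset)$ is an index of $L_0$. On every text for another member of $\mathcal L$, the memory of $B$ becomes nonempty.

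Take a learner that identifies $\mathcal L$ without mind changes, and a sequence $\sigma$ with $\mathrm{cnt}(\sigma)\subseteq L_0$ on which it outputs an index of $L_0$. Then $F=\mathrm{cnt}(\sigma)$ is included in no other member of $\mathcal L$.

Define an incremental learner $C$. Given its memory $S$, put $Y=S\setminus F$.

- If $F\subseteq S$, it skips all data and outputs $g(\emptyset)$.
- Otherwise, it stores a new $x\in F$ iff $Y=\emptyset$, and stores $x\notin F$ iff $B$ stores $x$ with memory $Y$. It outputs $g(Y)$ if $Y\ne\emptyset$, and nothing if $Y=\emptyset$.

On a text for $L_0$, the set $Y$ stays empty and the memory reaches $F$. Now let $t$ be a text for another $L\in\mathcal L$. The first case never occurs on $t$. Form a text $t'$ for $L$ by listing $F\cap L$ and then continuing with $t$, with all members of $F$ replaced by pauses. As $B$ skips the initial list, $Y$ evolves on $t$ exactly as the memory of $B$ evolves on the rest of $t'$. So $C$ identifies $\mathcal L$.

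Let $d$ be the least counter for $h$. Assigning $\delta+|F\setminus S|$ when $Y=\emptyset$, and $d(Y)$ otherwise, gives a counter for the memory of $C$. For its hypotheses, assign $d(Y)<\delta$ when $Y\neq\emptyset$, and $0$ when $F\subseteq S$. The latter case arises only with $S=F$, and no other hypothesis precedes or follows it. So $(\delta,\delta+|F|)$ is attainable. This pair lies above some $(\mu_i,\delta_i)$, and $i<r$ because $\mu_r>\delta$. Hence $\delta_{r-1}\le\delta_i\le\delta+|F|$. ∎

We now show that there is no further restriction.

**Definition 16** A language $L_0\in\mathcal G$ is a *$\delta$-default* of the class $\mathcal G$ if $\mathcal G\setminus\{L_0\}$ is identified by a reticent $(\delta,\delta)$-learner that skips all members of $L_0$.

If this learner is made to output $L_0$ while its memory is empty, it becomes a $(\delta+1,\delta)$-learner for $\mathcal G$. Every finite saving can be obtained in this way:

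**Proposition 17** *Let $\delta\ge1$ be a recursive ordinal and $1\le n<\omega$. There is a class $\mathcal G$ such that:*

- *$\mathcal G$ has a $\delta$-default;*
- *a reticent $(1,\delta+n)$-learner identifies $\mathcal G$;*
- *every incremental learner that identifies $\mathcal G$ with DC complexity less than $\delta+n$ has MC complexity at least $\delta+1$.*

**PROOF.** Fix a set $F$ of $n+1$ data. For $S\subsetneq F$, put $\delta_S=\delta+(n-|S|)$. Let $\mathcal K_S$ be a copy of $\mathcal T(\delta,\delta_S)$ if $\delta\ge2$ and $|S|<n$, and a copy of $\mathcal S(\delta)$ otherwise. Place these classes in pairwise disjoint regions that avoid $F$. By Propositions 12 and 13:

(a) $\mathcal K_S$ has a reticent $(1,\delta_S)$-learner $A_S$ and a reticent $(\delta,\delta)$-learner $B_S$.

(b) Every incremental learner for $\mathcal K_S$ has DC complexity at least $\delta$, and at least $\delta_S$ if its MC complexity is less than $\delta$.

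For $\delta=1$, the second part of (b) is vacuous. Put
$$\mathcal G=\{F\}\cup\{S\cup K:\ S\subsetneq F,\ K\in\mathcal K_S\}.$$
Combine the learners $B_S$ as in Property 7, adding $S$ to the hypotheses of $B_S$ and skipping all members of $F$. This shows that $F$ is a $\delta$-default.

For the second item, consider the following learner. While its memory is a set $S'\subsetneq F$, it stores every new member of $F$, and it passes data from the region of $\mathcal K_S$ to $A_S$ provided that $S'\subseteq S$. Once some $A_S$ stores a datum, it follows only $A_S$, adding $S$ to its hypotheses. If its memory reaches $F$, it outputs $F$ and stops storing.

This learner is reticent and identifies $\mathcal G$ without mind changes. Assign $\delta_{S'}$ to the memory $S'\subsetneq F$, assign $0$ to $F$, and use the least counter of $A_S$ once $A_S$ has stored a datum. This is a counter, since $\delta_S\le\delta_{S'}$ for $S'\subseteq S$. Its initial value is $\delta+n$.

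For the third item, suppose that an incremental learner $M=g\circ h$ identifies $\mathcal G$ with $d(\emptyset)<\delta+n$ and MC complexity at most $\delta$. Let $S\subsetneq F$ be any value of $h$. Then $d(S)+|S|\le d(\emptyset)$, so
$$d(S)<\delta_S. \tag{3}$$
By deleting skipped data, we see that $S$ is reached on a sequence whose content is exactly $S$. Start $M$ from memory $S$, pass to it only data from the region of $\mathcal K_S$, and remove $S$ from its memories and hypotheses. This gives an incremental learner $M_S$ for $\mathcal K_S$ with DC complexity at most $d(S)$. By (b) and (3), $|S|\neq n$.

Memories grow one datum at a time. So on a text for $F$, the final memory of $M$ is a set $S$ with $|S|<n$, and $g(S)$ is an index of $F$. Suppress the outputs of $M_S$ that arise from the index $g(S)$. The resulting learner still identifies $\mathcal K_S$, and its MC complexity is at most $m(S)<\delta$. Together with (3), this contradicts (b). ∎

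As soon as one mind change is allowed, the saving can be arbitrarily large. The construction diagonalizes against all incremental learners. It adapts two ideas of [13]: a partial memory function may wait for a computation that the data guarantee to halt (Proposition 13 there), and information that recurs can be read later (Proposition 11 there).

**Proposition 18** *Let $\delta\ge1$ be a recursive ordinal, and let $\gamma>\delta$ be an infinite recursive ordinal or $\infty$. There is a class $\mathcal G$ such that:*

- *$\mathcal G$ has a $\delta$-default;*
- *a reticent $(2,\gamma)$-learner identifies $\mathcal G$;*
- *every incremental learner that identifies $\mathcal G$ with DC complexity less than $\gamma$ has MC complexity at least $\delta+1$.*

**PROOF.** Let $(h_e)_{e\in\mathbb N}$ be an effective list of the partial recursive maps from finite sequences to finite sets. Define frames $z$ and chains $z[a]$ as in Proposition 13, now for $\gamma$-chains. There are three kinds of data, where $e,k$ range over $\mathbb N$:

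- *probes* $\mathrm{pr}(e,p)$, for nonempty $\gamma$-chains $p$;
- *markers* $\mathrm{mk}(e,p)$, for nonempty $\gamma$-chains $p$;
- *reports* $\mathrm{rp}(e,z,c,k)$, for frames $z$ and nonempty $\delta$-chains $c$.

Two probes are *comparable* if they have the same $e$ and one chain extends the other. Let $\pi(e,p)$ list the probes $\mathrm{pr}(e,p')$, for nonempty $p'\subseteq p$, by increasing length. The probe $x=\mathrm{pr}(e,p)$ is *accepted* if $h_e(\pi(e,p))=\mathrm{cnt}(\pi(e,p))$. It is *rejected* if $h_e(\pi(e,p))=\mathrm{cnt}(\pi(e,p))\setminus\{x\}$. To *test* $x$ is to run this computation of $h_e$, which halts if $x$ is accepted or rejected.

The set $J$ of accepted probes is r.e. It is nonempty, since $\mathrm{cnt}$ is among the $h_e$. Writing $|c|$ for the length of $c$, put
$$
\begin{aligned}
P(e,p)&=\mathrm{cnt}(\pi(e,p))\cup\{\mathrm{mk}(e,p)\},\\
K(e,z,c)&=J\cup\{\mathrm{rp}(e,z,c',k):\ ()\ne c'\subseteq c,\ k\in\mathbb N\},\\
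Q(e,z,c)&=K(e,z,c)\cup\{\mathrm{pr}(e,z[\,|c|\,])\}.
\end{aligned}
$$
Indices of these sets are computable from their parameters. The class $\mathcal G$ consists of $J$, all sets $P(e,p)$ with $p$ nonempty, and those $Q(e,z,c)$ for which $c$ is nonempty and $\mathrm{pr}(e,z[\,|c|\,])$ is rejected.

*The language $J$ is a $\delta$-default.* Skip all probes and store the first marker or report. After a marker $\mathrm{mk}(e,p)$, output $P(e,p)$ and stop storing. After a report, store only reports with the same $e,z$ whose chain properly extends the longest stored chain $c$, and output $Q(e,z,c)$ for the current $c$. A counter is given by $\delta$ at the empty memory, $0$ after a marker, and $o(c)$ after a report.

*The $(2,\gamma)$-learner.* Once it has stored a marker or a report, it skips everything. Until then it treats a new datum as follows.

Case 1: The datum is a marker. It is stored.

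Case 2: The datum is a probe $x$. If the memory contains two incomparable probes, $x$ is skipped. Otherwise, if $x$ is comparable with all stored probes, it is stored. In the remaining case, $x$ is tested, and is stored iff it is rejected.

Case 3: The datum is $\mathrm{rp}(e,z,c,k)$. If $\mathrm{pr}(e,z[\,|c|\,])$ is not in memory, the report is skipped. Otherwise that probe is tested, and the report is stored iff the probe is rejected.

The learner outputs $P(e,p)$ if it holds $\mathrm{mk}(e,p)$, and $Q(e,z,c)$ if it holds $\mathrm{rp}(e,z,c,k)$. On any other nonempty memory it outputs a fixed index of $J$. So it is reticent and makes at most one mind change.

On a text for $P(e,p)$, no test is run and the marker is stored. On a text for $J$, all tests halt, the first probe is stored, and the output is $J$ from then on.

On a text for $Q(e,z,c)\in\mathcal G$, all tests halt, and exactly one probe $x$ of the language is rejected. Until $x$ first arrives, the stored probes are pairwise comparable and no report is stored. Hence $x$ is stored. A report for $c'\subseteq c$ can then be stored only if $|c'|=|c|$, that is, $c'=c$. The language contains infinitely many reports for $c$, so one arrives after $x$ and is stored. Thus the learner identifies $\mathcal G$.

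If $\gamma$ is an ordinal, define a counter as follows. Assign $\gamma$ to the empty memory. To a nonempty memory of pairwise comparable probes, assign $2+w(X)$, where $X$ is the coherent set formed by the last links of their chains. Assign $1$ to any other memory consisting of probes only, and $0$ to a memory containing a marker or a report. Since $\gamma$ is infinite and $w(X)<\gamma$, we have $2+w(X)<\gamma$. By Property 9 this is a counter, so the DC complexity is at most $\gamma$.

*Lower bound.* Let an incremental learner $M=g\circ h$ identify $\mathcal G$ with DC complexity less than $\gamma$. Its MC complexity is an ordinal, by Property 4. Choose $e$ with $h=h_e$. Because of the languages $P(e,p)$, the function $h$ is defined on every $\pi(e,p)$.

Call a $\gamma$-chain $p$ *full* if $h(\pi(e,p))=\mathrm{cnt}(\pi(e,p))$. The empty chain is full. Initial segments of full chains are full, so $\mathrm{cnt}(\pi(e,p))\subseteq J$ when $p$ is full.

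Suppose that every full $p$ had, for every $\xi\prec o(p)$, a full extension $p\star(\xi,a)$. For ordinal $\gamma$, induction would give $d(\pi(e,p))\ge o(p)$ for all full $p$, and so $d(())\ge\gamma$. For $\gamma=\infty$, the function $h$ would store infinitely often along some sequence. Both are impossible. Hence there is a frame $z=(p,\xi)$, with $p$ full, such that $\mathrm{pr}(e,z[a])$ is rejected for every $a$. In particular, $Q(e,z,c)\in\mathcal G$ for every nonempty $\delta$-chain $c$.

As $M$ identifies $J$, there is $\rho$ with $\mathrm{cnt}(\rho)\subseteq J$ such that $M$ outputs an index of $J$ on $\sigma=\pi(e,p)\star\rho$. Let $t$ be a text for $K(e,z,c)$. Then
$$\pi(e,p)\star\mathrm{pr}(e,z[\,|c|\,])\star\rho\star t$$
is a text for $Q(e,z,c)$, on which the displayed probe is skipped. Since $M$ is incremental, deleting that probe does not affect its later behaviour. So $M$ converges on $\sigma\star t$ to an index of $Q(e,z,c)$.

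Apply Lemma 10 with $\alpha=\delta$, $K_c=K(e,z,c)$ and $L_c=Q(e,z,c)$. Every $L_c$ differs from $J$, so $m(\sigma)>\beta$ for all $\beta<\delta$. Hence $m(\sigma)\ge\delta$, and the MC complexity is at least $\delta+1$. ∎

We can now describe all possible tradeoffs.

**Theorem 19** *The nonempty profiles are exactly the staircases $(\mu_1,\delta_1),\dots,(\mu_r,\delta_r)$ such that either*

- *$\mu_r\le\delta_r$, or*
- *$\mu_r=\delta_r+1$, and at least one of $r=1$, $\mu_1\ge2$ and $\delta_{r-1}<\delta_r+\omega$ holds.*

**PROOF.** Necessity follows from Property 6 and Proposition 15. Theorem 14 realizes the staircases of the first kind. Take one of the second kind, and put $\delta=\delta_r$.

Case 1: $r=1$. Take a datum $x$ that is not a link. Let $\mathcal L$ consist of the sets $\{x\}\cup\Lambda(c)$ for all $\delta$-chains $c$, including the empty one. The learner that stores links while its memory remains coherent, and outputs its memory together with $x$, is a $(\delta+1,\delta)$-learner for $\mathcal L$.

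Conversely, let $M$ identify $\mathcal L$ with ordinal MC complexity. Choose $\sigma$ with $\mathrm{cnt}(\sigma)\subseteq\{x\}$ on which $M$ outputs an index of $\{x\}$. Lemma 10, with $K_c=L_c=\{x\}\cup\Lambda(c)$, gives $m(\sigma)\ge\delta$. So the MC complexity is at least $\delta+1$. If $M$ is incremental, its DC complexity is at least $\delta$ by Property 4. Hence the profile consists of $(\delta+1,\delta)$ alone.

Case 2: $r\ge2$. Then $1\le\mu_{r-1}\le\delta$. If $\delta_{r-1}=\delta+n$ with $n$ finite, take $\mathcal G$ from Proposition 17. Otherwise $\mu_1\ge2$, and we take $\mathcal G$ from Proposition 18 with $\gamma=\delta_{r-1}$. Either way, $\mathcal G$ has a $\delta$-default $L_0$ and a reticent $(\mu_1,\delta_{r-1})$-learner. Let $\mathcal L$ be the disjoint union of
$$\mathcal G,\qquad\mathcal M(\mu_1),\qquad\mathcal S(\delta),\qquad\mathcal T(\mu_{i+1},\delta_i)\quad(1\le i\le r-2).$$

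For $j<r$, each of these classes has a reticent $(\mu_j,\delta_j)$-learner, as in the proof of Theorem 14. So $(\mu_j,\delta_j)$ is attainable by Property 7. Each of the classes other than $\mathcal G$ also has a reticent $(\delta,\delta)$-learner. The construction of Property 7 then shows that $L_0$ is a $\delta$-default of $\mathcal L$. So $(\mu_r,\delta_r)=(\delta+1,\delta)$ is attainable.

Conversely, let $(\mu',\delta')$ be attainable. The class $\mathcal M(\mu_1)$ gives $\mu'\ge\mu_1$. Let $j$ be greatest with $\mu_j\le\mu'$. Then $\delta'\ge\delta_j$. This follows from $\mathcal S(\delta)$ if $j=r$, from $\mathcal G$ if $j=r-1$, and from $\mathcal T(\mu_{j+1},\delta_j)$ if $j\le r-2$. So the staircase is the profile of $\mathcal L$. ∎

Two special cases follow at once from Theorems 14 and 19. The first gives the largest possible benefit of a single mind change:

**Corollary 20** *For every recursive ordinal $\delta>2$, and for $\delta=\infty$, some decidable class of finite sets has profile $(1,\delta),(2,2)$. The list $(1,\delta),(2,1)$ is a profile if and only if $2\le\delta<\omega$.*

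The second contains [13, Proposition 10] as the case $n=2k$, and determines the best constant there:

**Corollary 21** *For natural numbers $k\ge1$ and $n$, the list*
$$(1,\omega\times k),\ (2,\omega\times(k-1)),\ \dots,\ (k,\omega),\ (k+1,n)$$
*is a profile if and only if $n\ge k+1$.*

Here $n<k$ is excluded by Property 6, and $n=k$ by Proposition 15, since $k+\omega=\omega$.

## 6 Conclusion

For incremental learners, the possible tradeoffs between mind changes and data consumption are now completely determined. There is no law of diminishing returns: raising the mind change bound can be useless over a transfinite range, and then save an arbitrarily large amount. Apart from the bound $\mu_r\le\delta_r+1$, the only restriction is that of Proposition 15.

When selection may depend on the whole history, Theorem 14 still realizes every staircase with $\mu_r\le\delta_r$. The arguments of Section 5 use incrementality, and we have not classified the case $\mu_r=\delta_r+1$ under that reading. The same question can also be asked for the generalized data consumption complexity of [13], where stored data can be exchanged for new ones.
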